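# Consistent Bayesian Predictions in Overparameterized Nonlinear Regression: Only the Probit Link Overfits Benignly

Claude

*Autonomous unpublished manuscript*

**Abstract.** In overparameterized linear regression, a posterior can fit the training noise, remain widely spread, and still have a mean that predicts consistently. This paper determines when the same can happen in nonlinear regression. We consider generalized linear and single-neuron models with Gaussian covariates and a monotone link that is bounded on at least one side. Unless the link is probit, consistency of the posterior predictive mean forces the posterior to contract and to leave the noise unfitted. This holds uniformly over priors, dimensions, covariance matrices and sample sizes. Hence no prior overfits benignly in logistic regression, in Poisson regression, or for a ReLU, softplus or tanh neuron. The exception is real: for probit regression with a Gaussian prior we give a necessary and sufficient spectral condition for consistency, and it allows the training error to vanish. The impossibility result extends to unknown noise variance and to two classes of non-Gaussian covariates.

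## 1. Introduction

Models with far more parameters than observations can fit noisy data and still predict well. For linear regression, Bartlett, Long, Lugosi and Tsigler [1] identified the mechanism. Many covariate directions of small variance absorb the noise, and their effect on a new prediction averages out. Since ridge regression is a posterior mean, this is also a statement about Bayesian inference [17]. A Gaussian posterior can overfit, and never approach the true coefficient, while its mean is a consistent predictor.

Wakayama [18] asked under what conditions overparameterized *nonlinear* regression generalizes. For generalized linear models (GLMs) and single-neuron models, that paper gives sufficient conditions for a spectral prior to yield posterior contraction, and hence consistent predictions. In the linear model, however, contraction is much stronger than consistent prediction, and benign overfitting occurs in the gap between them. This leaves a basic question. Can some prior, on some spectrum, overfit benignly in a nonlinear model?

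We show that the answer is no, with one exceptional link. The contributions are as follows.

- For links that are neither affine nor probit, a small prediction error forces the posterior to concentrate at the truth, both at new covariates and on the training sample (Theorem 1). For links bounded on one side, nothing is assumed about the prior or the spectrum. For binary responses the implication is quantitative (Theorem 2).
- For Gaussian priors we obtain necessary and sufficient spectral conditions (Theorem 3). Probit regression is consistent exactly when the tail of the spectrum is flat, and it may then interpolate asymptotically. Logistic regression is consistent exactly when, in addition, the total variance in the tail vanishes.
- The impossibility persists for unknown noise variance and Gaussian scale mixtures (Theorem 4), and, in binary regression, for independent non-Gaussian coordinates (Theorem 5).

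### 1.1. Related work

The closest negative result is due to Shamir [15], who showed that minimum-norm interpolation is generically inconsistent outside well-specified linear regression, including for a single neuron. That work concerns one estimator under a particular split of the covariates. Wu, Bartlett, Telgarsky and Yu [21] showed that gradient descent run to interpolation gives poor probabilities in overparameterized logistic regression. Theorem 1 covers all priors and all degrees of overfitting. Positive results for classifiers [3, 7] concern the sign of the prediction, so they do not conflict with ours.

On the Bayesian side, [18, 19] give sufficient conditions for contraction. Posteriors and typical interpolators with dimension proportional to sample size are studied in [4, 13]. Cheng and Barber [5] relate the need for memorization to the prior in the linear model. Fasano, Durante and Zanella [6] approximate the probit posterior as the dimension grows. Harel et al. [12] prove tempered overfitting for posterior draws of threshold networks. To our knowledge, neither a converse valid for all priors nor the exceptional role of probit regression in benign overfitting was known.

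Two ingredients have earlier sources. The effect of omitted covariates and random effects on a link function is a classical topic [8, 20, 22], and it is well known that the identity and probit links survive a Gaussian random effect. Lemma 1 is a converse. Bounded solutions of equations of that type are studied in [2]. Lemma 2 is a leave-out form of the principle that posterior covariances measure the sensitivity of posterior means [10].

### 1.2. Organization

Section 2 sets up the model and the predictor. Section 3 states the main results, Section 4 extends them, and Section 5 discusses their limits. The proofs are in the Appendix.

### 1.3. Notation

We write $\|v\|_\Sigma^2=v^\top\Sigma v$. The standard normal distribution function is $\Phi$, and $\phi_v$ is the $N(0,v)$ density. The letter $V$ denotes a standard normal variable independent of everything else. The symbol $\mathrm{KL}$ denotes Kullback–Leibler divergence. Constants $C$ may change from line to line.

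## 2. One-parameter Generalized Linear Regression Model

### 2.1. Setting

We observe $n$ independent copies $(x_i,y_i)$ of $(X,Y)\in\mathbb R^p\times\mathbb R$. Given $X$, the response has density $L(y\mid X^\top\beta^*)$ with respect to a $\sigma$-finite measure $\nu$ on the response space. As in [18], we call
$$g(\eta)=\int y\,L(y\mid\eta)\,\nu(dy)$$
the link. The family $L$ is fixed, while $p$, the law of $X$, $\beta^*$ and the prior may vary with $n$.

### 2.2. Method

The prior $\Pi$ is any probability measure on $\mathbb R^p$. It may depend on the law of $X$, and even on $\beta^*$. It may also be random, provided that it is independent of the $n$ observations. This includes the priors built by sample splitting in [18, 19].

**Definition 1 (Posterior distribution and predictor).** For a sample of size $m$, put
$$\Pi_m(d\beta)\propto\prod_{i\le m}L(y_i\mid x_i^\top\beta)\,\Pi(d\beta),\qquad \hat g_m(x)=\int g(x^\top\beta)\,\Pi_m(d\beta).$$

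**Definition 2 (Benign overfitting).** With $X$ a new covariate, put
$$\begin{aligned}
\mathrm{Err}_n&=\mathbb E\,|\hat g_n(X)-g(X^\top\beta^*)|,\\
\mathrm{Spr}_n&=\mathbb E\int\min\{1,\|\beta-\beta^*\|_\Sigma^2\}\,d\Pi_n,\\
\mathrm{Fit}_n&=\mathbb E\int\frac1n\sum_{i\le n}\min\{1,|x_i^\top(\beta-\beta^*)|\}\,d\Pi_n,
\end{aligned}$$
where $\Sigma$ is as in Assumption 1 below. The predictions are *consistent* if $\mathrm{Err}_n\to0$. The posterior *contracts* if $\mathrm{Spr}_n\to0$. It *overfits benignly* if $\mathrm{Err}_n\to0$ but $\mathrm{Fit}_n\not\to0$.

This notion of overfitting is deliberately generous. Any persistent departure from the true linear predictor on the training sample counts, and interpolation is not required.

## 3. Main Results

### 3.1. Assumptions

**Assumption 1.** $X\sim N(0,\Sigma)$ with $\Sigma$ positive definite, and $\|\beta^*\|_\Sigma=s$ for a fixed $s>0$.

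**Assumption 2.**

(i) The link $g$ is continuous, nondecreasing and nonconstant. Moreover, $|g(\eta)|\le Ce^{C|\eta|}$ and $\int|y|L(y\mid\eta)\,d\nu\le|g(\eta)|+C$.

(ii) For each $y$, the function $L(y\mid\cdot)$ is positive and continuous, and has finite limits $L(y\mid\pm\infty)$. If $g(\pm\infty)$ is finite, then $L(\cdot\mid\pm\infty)$ is a probability density with mean $g(\pm\infty)$. Otherwise it is zero.

**Assumption 3.** Either (a) $g$ is bounded above or below, or (b) $g$ is Lipschitz and $\mathbb E\int\|\beta\|_\Sigma^3\,d\Pi_n\le M$ for a constant $M$.

Alternative (b) is needed only for links that are unbounded in both directions.

**Example 1.** Assumptions 2 and 3(a) hold for:

1. binary regression with the logistic, probit, complementary log-log or Cauchy link;
2. Poisson regression with the exponential or softplus link;
3. the single-neuron model $Y=g(X^\top\beta^*)+N(0,\sigma^2)$ with a ReLU, softplus, sigmoid or tanh activation.

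We call $g$ *probit* if $g(\eta)=A+B\Phi(\gamma\eta)$ with $B,\gamma>0$, and *exceptional* if it is affine or probit.

### 3.2. Consistency Requires Posterior Contraction

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $g$ is not exceptional. For every $\varepsilon>0$ there is $\delta>0$ such that*
$$\mathrm{Err}_n\le\delta\quad\Longrightarrow\quad\mathrm{Spr}_n+\mathrm{Fit}_n\le\varepsilon$$
*for all $n\ge3$, all $p$, $\Sigma$ and $\beta^*$, and all priors. The number $\delta$ depends only on $\varepsilon$, $L$, $s$ and, under Assumption 3(b), $M$. In particular, benign overfitting is impossible.*

Contraction, which [18] uses as a route to consistent predictions, is therefore the only route.

The reason is as follows. For a new covariate, the part of $\beta$ orthogonal to the signal acts as a Gaussian random effect. Conditionally on $X^\top\beta^*=\eta$, the average prediction of $\beta$ is thus $\mathbb E\,g(c\eta+\sqrt vV)$, for some $c$ and $v$ determined by $\beta$. Consistency says that a posterior *mixture* of these functions is close to $g$. This alone is not enough: the logistic function, for instance, is a mixture of probit functions [16]. However, the mixture must stay close to $g$ when one observation is redrawn, and redrawing reweights its components by their likelihoods. This forces each component to satisfy
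$$\mathbb E\,g(c\eta+\sqrt v\,V)=g(\eta)\qquad\text{for all }\eta. \tag{1}$$
Only exceptional links admit a solution other than $(c,v)=(1,0)$.

For binary responses the dependence between the errors is linear.

**Theorem 2.** *Suppose that $Y\in\{0,1\}$, that Assumptions 1 and 2 hold, and that $g$ has three bounded derivatives and is not probit. Then, for every prior,*
$$\mathrm{Spr}_n\le C\,(\mathrm{Err}_n+n^{-1/2}),$$
*where $C$ depends only on $g$ and $s$.*

This matters for uncertainty estimation. In logistic regression, a posterior that stays wide cannot be dismissed as conservative, because its predictive probabilities are then wrong.

### 3.3. Gaussian Priors and the Probit Exception

Now take $\Pi=N(0,I_p)$. Any nondegenerate centered Gaussian prior reduces to this one by a linear change of the covariates. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, and put
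$$\tau_n=1+\sum_{j>n}\lambda_j .$$

**Assumption 4.** $\Pi=N(0,I_p)$ with $p>n$, $\operatorname{tr}\Sigma=O(\tau_n)$ and $\tau_n\|\beta^*\|_2^2=o(n)$. Moreover,
$$\mathrm{KL}\big(L(\cdot\mid\eta),L(\cdot\mid\eta')\big)\le C|\eta-\eta'|\,e^{C(|\eta|+|\eta'|)} .$$

The last condition holds throughout Example 1. The scaling conditions hold if $\operatorname{tr}\Sigma$ and $\|\beta^*\|_2$ are bounded, and they also allow $\tau_n\to\infty$. The relevant flatness condition is
$$n\lambda_{\lceil\epsilon n\rceil}/\tau_n\longrightarrow0\qquad\text{for every }\epsilon\in(0,1). \tag{F}$$
It says that, after $o(n)$ leading eigenvalues are removed, the regularized effective rank is much larger than $n$. Conditions of this kind govern the linear model [1, 17].

**Theorem 3.** *Suppose that Assumptions 1, 2 and 4 hold.*

*(a) In probit regression, where $Y\in\{0,1\}$ and $g=\Phi$, the predictions are consistent if and only if (F) holds. In that case*
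$$\frac1n\sum_{i\le n}|y_i-\hat g_n(x_i)|=\frac1\pi\arccos\Big(1-\frac1{\tau_n(1+s^2)}\Big)+o_P(1). \tag{2}$$

*(b) If $g$ is not exceptional, the posterior contracts if and only if (F) holds and $\tau_n\to1$. Under Assumption 3 these two conditions are necessary for consistent predictions. For bounded $g$ they are necessary and sufficient.*

The training error of the true regression function is given by (2) with $\tau_n=1$. So, under (F), probit regression overfits benignly whenever $\liminf\tau_n>1$. If $\tau_n\to\infty$, its fitted probabilities approach the observed labels on the training sample, yet approach the true probabilities at new covariates.

**Example 2.** Let $X\sim N(0,\mathrm{diag}(1,1/p,\dots,1/p))$ with $p/n\to\infty$. Let $\beta^*=(s,0,\dots,0)$ and $\Pi=N(0,\omega_nI_p)$ with $\omega_n\ge1$. After rescaling, Assumption 4 and (F) hold with $\tau_n\sim1+\omega_n$. Probit regression is consistent for every such sequence $\omega_n$, and logistic regression is inconsistent for every such sequence. In each case the model is correctly specified. Linear regression is consistent here without contracting [17], so neither exception can be removed from Theorem 1.

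Even the probit exception needs heavy overparameterization. Lemma 4 shows that if $p=O(n)$, consistent probit predictions imply contraction for every prior.

## 4. Extension to the Two-Parameter Gaussian Case and Other Covariates

The study [18] also treats the model
$$Y=g(X^\top\beta^*)+N(0,\sigma^{*2}) \tag{3}$$
with unknown variance, and it experiments with Laplace covariates. The multivariate Laplace law is a Gaussian scale mixture, so the next result covers both.

**Theorem 4.** *Let $X=R\Sigma^{1/2}Z$, where $Z\sim N(0,I_p)$ and $R>0$ is independent of $Z$ with a fixed law. Let $\|\beta^*\|_\Sigma=s>0$, and suppose that Assumptions 2 and 3 hold. Suppose that $g$ is not affine, and that either $g$ is not probit or $R$ is not constant. Then the conclusion of Theorem 1 holds, with $\delta$ depending also on the law of $R$.*

*In model (3), the same is true for every joint prior for $(\beta,\sigma)$ on $\mathbb R^p\times[\sigma_0,\sigma_1]$, where $0<\sigma_0\le\sigma^*\le\sigma_1$ are fixed.*

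Thus, with multivariate Laplace covariates, even the probit link cannot overfit benignly. The next result shows that the obstruction does not depend on elliptical symmetry.

**Theorem 5.** *Let $X=\Sigma^{1/2}Z$, where the coordinates of $Z$ are i.i.d. with a fixed positive density of mean zero and variance one. Let $\|\beta^*\|_\Sigma=s>0$ and $\log p=o(n)$. Suppose that $Y\in\{0,1\}$, that Assumption 2 holds and that $g$ is not probit. Then, for every sequence of priors, consistent predictions imply posterior contraction.*

## 5. Discussion

In the models studied here, the link decides whether Bayesian overfitting can be benign. No design of the prior and no favorable spectrum can compensate for the wrong link. The logistic and probit links, often treated as interchangeable, fall on opposite sides of this divide.

The results have limits. They concern the posterior predictive mean, and do not cover plug-in predictors or classification error. Links unbounded in both directions require the moment bound in Assumption 3(b). Outside the binary case, $\delta$ comes from a compactness argument and is not explicit. Finally, as in [18], the model has no free intercept. An intercept would add a shift to (1), which the exponential link can absorb, and we have not treated that case.

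## Appendix A. Proof of Theorems 1 and 4

We work with $X=R\Sigma^{1/2}Z$, so that Theorem 1 is the case $R\equiv1$. Unknown variance is treated at the end.

### A.1. The functional equation

**Lemma 1.** *Let $g$ satisfy Assumption 2(i).*

*(i) If (1) holds for some $c\in\mathbb R$ and $v\ge0$ with $(c,v)\ne(1,0)$, then $g$ is exceptional.*

*(ii) If $g$ is bounded, $(c,v)\ne(0,0)$ and*
$$g(\eta)=g(-\infty)+\{g(\infty)-g(-\infty)\}\,\mathbb P(c\eta+\sqrt vV>0)$$
*for almost every $\eta$, then $g$ is probit.*

*Proof.* In (ii), continuity forces $v>0$, and monotonicity and nonconstancy force $c>0$. This proves (ii).

In (i) we again have $c>0$, since otherwise the left side of (1) is nonincreasing. Iterating (1) gives
$$g(\eta)=\mathbb E\,g(c^k\eta+\sqrt{v_k}V),\qquad v_k=v\sum_{j=0}^{k-1}c^{2j}.$$
If $c<1$, letting $k\to\infty$ shows that $g$ is constant. If $c>1$ and $v=0$, then $g(\eta)=g(c^{-k}\eta)\to g(0)$, so $g$ is again constant. Hence $c\ge1$ and $v>0$. Then $g$ is smooth, and
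$$g'(\eta)=\int\phi_{w_k}(\eta-c^{-k}x)\,g'(x)\,dx,\qquad w_k=c^{-2k}v_k .$$

Suppose that $c>1$. Then $w_k$ increases to $w=v/(c^2-1)$. Fatou's lemma gives $\int g'<\infty$, and dominated convergence then gives $g'=\phi_w\int g'$. So $g$ is probit.

Suppose that $c=1$. Then $g'(\eta)e^{\eta^2/(2kv)}$ is the Laplace transform of a nonzero positive measure, so it is positive and log-convex. Letting $k\to\infty$ shows that $g'$ is log-convex, hence convex. The identity $g'(\eta)=\mathbb E\,g'(\eta+\sqrt vV)$ is equality in Jensen's inequality, so $g'$ is affine. Being positive, it is constant. ∎

### A.2. Reduction to two parameters

Put $U=\beta^{*\top}\Sigma^{1/2}Z/s$ and $W=(R,U)$. To each $\beta$ associate $\theta=(a,b)\in\mathbb H=\mathbb R\times[0,\infty)$, where
$$a=\beta^\top\Sigma\beta^*/s,\qquad b^2=\|\beta\|_\Sigma^2-a^2.$$
Then $(W,X^\top\beta)$ has the law of $(W,\eta_\theta)$ with $\eta_\theta=R(aU+bV)$. The truth corresponds to $\theta_*=(s,0)$ and $\eta_*=sRU$, and $\|\beta-\beta^*\|_\Sigma=|\theta-\theta_*|$.

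Compactify $\mathbb H$ to $\bar{\mathbb H}$ by adding a half-circle of directions $(\bar a,\bar b)$ at infinity. At such a point, put $\eta_\theta=\pm\infty$ according to the sign of $\bar aU+\bar bV$. Then $\theta_j\to\theta$ in $\bar{\mathbb H}$ implies $\eta_{\theta_j}\to\eta_\theta$ almost surely.

A *box* is a compact rectangle $K\subset(0,\infty)\times\mathbb R$. Define
$$G_K(\theta)=\mathbb E\big[\mathbf 1_K(W)\{g(\eta_\theta)-g(\eta_*)\}\big].$$
This is continuous on $\mathbb H$, and on $\bar{\mathbb H}$ when $g$ is bounded. On these domains,
$$G_K(\theta)=0\text{ for all boxes }K\quad\Longrightarrow\quad\theta=\theta_*. \tag{4}$$
Indeed, the hypothesis gives $\mathbb E[g(\eta_\theta)\mid W]=g(\eta_*)$. If $\theta\ne\theta_*$, Lemma 1 applied at a fixed value of $R$ shows that $g$ is exceptional, hence probit. The identity then reads $a=s(1+\gamma^2R^2b^2)^{1/2}$ on $\mathbb H$, or $\bar a=\gamma sR\bar b$ at infinity. In either case $R$ is constant, which was excluded.

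Next put $\bar L(y)=\sup_\eta L(y\mid\eta)<\infty$ and
$$A_{K,T}=\{y:\ |y|\le T,\ \bar L(y)\le T\,L(y\mid sru)\text{ for all }(r,u)\in K\}.$$
These sets increase to the whole response space as $T\to\infty$. A *test* is a bounded measurable function $\varphi(w,y)$ that vanishes outside some $K\times A_{K,T}$. Define
$$\Psi_\varphi(\theta)=\mathbb E\int\varphi(W,y)\,L(y\mid\eta_\theta)\,\nu(dy).$$
Since $\bar L$ is integrable on $A_{K,T}$, the function $\Psi_\varphi$ is continuous on $\bar{\mathbb H}$.

We use two particular tests. First, let $\Psi_{K,T}$ correspond to $\mathbf 1_K(r,u)\mathbf 1_{A_{K,T}}(y)\{y-g(sru)\}$. By Assumption 2, on the domain of $G_K$,
$$\Psi_{K,T}\to G_K\ \text{ as }T\to\infty,\qquad|\Psi_{K,T}(\theta)|\le C_K+\mathbb E\big[\mathbf 1_K(W)|g(\eta_\theta)|\big]. \tag{5}$$
Second, fix a compact interval $I\subset(0,\infty)$ with $\mathbb P(R\in I)>0$, and put $K_1=I\times[-1,1]$. Let $\varphi_1$ be the indicator of $K_1\times A_1$, where $A_1=A_{K_1,T}$ for a large fixed $T$.

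**Lemma 2.** *Let $\psi_1,\dots,\psi_k$ be tests, with $k\le n$. Suppose either that $F$ and the tests are nonnegative, or that $\mathbb E\int|F|\,d\Pi_{n-k}<\infty$. Then*
$$\Big|\mathbb E\int F\prod_{j\le k}\Psi_{\psi_j}\,d\Pi_{n-k}\Big|\le C\,\mathbb E\Big|\int F\,d\Pi_n\Big|,$$
*where $C$ depends only on the tests.*

*Proof.* Index the last $k$ observations by $j$, and put $\Lambda_j(\beta)=L(y_j\mid x_j^\top\beta)/L(y_j\mid x_j^\top\beta^*)$. For fixed $\beta$ we have $\Psi_{\psi_j}=\mathbb E[\psi_j(W_j,y_j)\Lambda_j(\beta)]$. These observations are independent of each other and of $\Pi_{n-k}$. By Fubini's theorem and Bayes' rule, the expectation on the left equals
$$\mathbb E\Big[\prod_j\psi_j(W_j,y_j)\cdot\int\prod_j\Lambda_j\,d\Pi_{n-k}\cdot\int F\,d\Pi_n\Big].$$
On the support of $\psi_j$, the ratio $\Lambda_j$ is bounded uniformly in $\beta$ by the corresponding $T$. ∎

### A.3. Contraction with a few observations removed

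It suffices to take an arbitrary sequence of problems with $\mathrm{Err}_n\to0$ and to show that $\mathrm{Spr}_n+\mathrm{Fit}_n\to0$. The sample size need not diverge along this sequence, but we keep the subscript $n$.

Let $\mu_n$ be the law of $\theta$ under $\mathbb E\,\Pi_{n-k}$, with $k\in\{1,3\}$ chosen below. Let $\mu$ be a subsequential weak limit on $\bar{\mathbb H}$. We show that $\mu=\delta_{\theta_*}$. Since $\mathbb E|\int G_K\,d\Pi_n|\le\mathrm{Err}_n$, Lemma 2 gives
$$\int G_K\prod_{j\le k}\Psi_{\psi_j}\,d\mu_n\longrightarrow0 \tag{6}$$
whenever $G_K$ is $\mu_n$-integrable.

**Case 1: $g$ is bounded.** Take $k=1$. By (6) and continuity, $\int G_K\Psi_{K,T}\,d\mu=0$. Letting $T\to\infty$ and using (5) gives $\int G_K^2\,d\mu=0$. So every $G_K$ vanishes on the support of $\mu$, and (4) gives $\mu=\delta_{\theta_*}$.

**Case 2: Assumption 3(b) holds.** Take $k=1$. The function $\eta\mapsto\int_{A_1}L(y\mid\eta)\,d\nu$ is positive and continuous. Also, $\mathbb P(|U|\le1,|aU+bV|\le1)\ge C^{-1}/(1+|\theta|)$. Hence $\Psi_{\varphi_1}\ge C^{-1}/(1+|\theta|)$.

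Lemma 2 with $F=|\theta|^3$ now shows that the $\mu_n$ have bounded second moments. Both $G_K$ and $\Psi_{K,T}$ are $O(1+|\theta|)$, uniformly in $T$. Therefore both limits taken in Case 1 remain valid, and $\mu=\delta_{\theta_*}$.

**Case 3: $g$ is bounded on exactly one side.** Changing the signs of $y$ and $\beta$ if necessary, assume that $g_0=g(-\infty)$ is finite and $g(\infty)=\infty$. Take $k=3$. The difficulty is that a vanishing mass near infinity can contribute to the posterior mean.

*Step 1: a first moment bound.* For $T$ large, $\int_{A_1}L(y\mid\eta)\,d\nu$ is continuous and positive on $[-\infty,0]$. By symmetry, $\mathbb P(W\in K_1,\eta_\theta\le0)\ge\mathbb P(W\in K_1)/2$. Hence $\inf_\theta\Psi_{\varphi_1}>0$.

Since $G_K\ge-C_K$, we may apply Lemma 2 to $F=G_K+C_K$ and three copies of $\varphi_1$. This gives
$$\limsup\int|G_K|\,d\mu_n<\infty. \tag{7}$$
The function $G_{K_1}$ tends to infinity as $|\theta|\to\infty$. So $\mu(\mathbb H)=1$, and each $G_K$ is $\mu$-integrable.

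*Step 2: tests that vanish at infinity.* Let $\varphi_0(w,y)=\mathbf 1_{K'}(w)\chi(y)$ be a test with $\int\chi(y)L(y\mid-\infty)\,d\nu=0$. Since $L(\cdot\mid\infty)=0$, we have $\Psi_{\varphi_0}\to0$ as $|\theta|\to\infty$. Together with (7), this allows passage to the limit in (6):
$$\int G_K\Psi_{K,T}\Psi_{\varphi_0}^2\,d\mu=0.$$
By Assumption 2(i), the negative part of $Y$ has mean bounded uniformly in $\eta$. So $\Psi_{K,T}\ge-C_K$, while (5) gives $|\Psi_{K,T}|\le C_K+|G_K|$. Consequently $G_K\Psi_{K,T}\ge-C_K(1+|G_K|)$, and Fatou's lemma gives $\int G_K^2\Psi_{\varphi_0}^2\,d\mu=0$.

Let $\theta\ne\theta_*$ lie in the support of $\mu$. By (4), $\Psi_{\varphi_0}(\theta)=0$ for every such $\varphi_0$. Thus $y\mapsto\mathbb E[\mathbf 1_{K'}(W)L(y\mid\eta_\theta)]$ is proportional to $L(y\mid-\infty)$ for every box $K'$. Comparing means gives $g(\eta_\theta)=g_0$ almost surely. This forces $\theta=0$ and $g(0)=g_0$. If $g(0)>g_0$, we are done.

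*Step 3: links that are flat on $(-\infty,0]$.* It remains to show that $\pi=0$ when $\mu=\pi\delta_0+(1-\pi)\delta_{\theta_*}$ and $g(0)=g_0$. Put
$$m_\theta(r,u)=\mathbb E\,g(r(au+bV))-g_0\ge0.$$
For $j\in\{-1,0,1\}$, let $B_j=I\times[(2j-1)d,(2j+1)d]$ and $M_j(\theta)=\mathbb E[\mathbf 1_{B_j}(W)m_\theta(W)]$. Choose $d$ so large that $M_0(\theta_*)>0$. Then $G_{B_j}=M_j-M_j(\theta_*)$ and $M_{-1}(\theta_*)=0$. By (6) with three copies of $\varphi_1$, we have $\int M_{-1}\,d\mu_n\to0$. By (7), $\int M_0\,d\mu_n$ and $\int M_1\,d\mu_n$ stay bounded.

Fix $N>0$. If $a\le0$, then $m_\theta(r,u)\le m_\theta(r,u-2d)$. If $0<a\le Nb$, the identity $\phi_v(x)^2=e^{h^2/v}\phi_v(x-h)\phi_v(x+h)$ and the Cauchy–Schwarz inequality give
$$m_\theta(r,u)\le e^{2N^2d^2}\{m_\theta(r,u-2d)\,m_\theta(r,u+2d)\}^{1/2}.$$
Hence $M_0\le C_N\{M_{-1}+(M_{-1}M_1)^{1/2}\}$ on $\{a\le Nb\}$, and so $\int_{a\le Nb}M_0\,d\mu_n\to0$.

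Let $\varphi_+=\varphi_1\mathbf 1\{u>0\}$. The function $\Psi_{\varphi_+}$ vanishes at the point at infinity in direction $(1,0)$. So it is uniformly small on $\{a>Nb,\ a>N\}$ when $N$ is large. The remaining region $\{Nb<a\le N\}$ is bounded. We may therefore pass to the limit in (6) with three copies of $\varphi_+$:
$$0=\int G_{B_0}\Psi_{\varphi_+}^3\,d\mu=-\pi\,M_0(\theta_*)\,\Psi_{\varphi_+}(0)^3 .$$
Since $\Psi_{\varphi_+}(0)>0$, we get $\pi=0$.

### A.4. Restoring the observations

We have shown that $\Pi_{n-k}$ contracts. Fix $\epsilon\in(0,1)$, and let $B$ be the set of $\beta$ for which $\|\beta-\beta^*\|_\Sigma>\epsilon$ or $|x_i^\top(\beta-\beta^*)|>\epsilon$ for some $i>n-k$. These $x_i$ are independent of $\Pi_{n-k}$, so $\Pi_{n-k}(B)\to0$ in probability. Bayes' rule gives
$$\Pi_n(B)\le\frac{\Pi_{n-k}(B)}{1-\Pi_{n-k}(B)}\prod_{i>n-k}\frac{\bar L(y_i)}{\inf_{|\eta-x_i^\top\beta^*|\le1}L(y_i\mid\eta)}.$$
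The product is finite and has a fixed law. Hence $\mathbb E\,\Pi_n(B)\to0$. This gives $\mathrm{Spr}_n\to0$ and, by exchangeability of the observations, $\mathrm{Fit}_n\to0$.

For unknown variance, replace $\bar{\mathbb H}$ by $\bar{\mathbb H}\times[\sigma_0,\sigma_1]$, and take the supremum in $\bar L$ and the last infimum over $\sigma$ as well. The functions $G_K$ do not depend on $\sigma$, and all bounds are uniform in it. Only the choice of $\chi$ in Step 2 changes. Take $\chi(y)=(y-g_0)\mathbf 1\{|y-g_0|\le1\}$. For every $\sigma$, its mean under $N(g(\eta),\sigma^2)$ is zero if $g(\eta)=g_0$ and positive otherwise. So $\Psi_{\varphi_0}$ vanishes at infinity, and $\Psi_{\varphi_0}(\theta,\sigma)=0$ for all $K'$ again gives $g(\eta_\theta)=g_0$ almost surely. ∎

## Appendix B. Proof of Theorems 2 and 5

Let $Y\in\{0,1\}$ and $g_*(x)=g(x^\top\beta^*)$. Starting from $m$ true observations, we define two laws for an additional observation and a parameter.

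- Under $\mathbb P'$, draw $\beta\sim\Pi_m$, and then draw observation $m+1$ from the model with parameter $\beta$.
- Under $\mathbb P''$, draw observation $m+1$ from the truth, and then draw $\beta\sim\Pi_{m+1}$.

Under both laws, $\beta$ has conditional law $\Pi_{m+1}$ given all the observations. Hence
$$\|\mathbb P'-\mathbb P''\|_{\mathrm{TV}}=\mathrm{Err}_m. \tag{8}$$
Under $\mathbb P''$, the observations are exchangeable given $\beta$.

**Lemma 3.** *Let $\mathcal H$ be a finite class of functions bounded by one, and put $G_h(\beta)=\mathbb E[h(X)\{g(X^\top\beta)-g_*(X)\}]$. For any covariate law and any prior,*
$$\mathbb E\int\max_{h\in\mathcal H}|G_h|\,d\Pi_n\le2\,\mathrm{Err}_n+\sqrt{2\log(2|\mathcal H|)/n}.$$

*Proof.* Take $m=n$. Let $h_\beta\in\pm\mathcal H$ maximize $G_h(\beta)$, and put $\xi_i=h_\beta(x_i)\{y_i-g_*(x_i)\}\in[-1,1]$. The left side equals $\mathbb E'\xi_{n+1}$, which is at most $2\,\mathrm{Err}_n+\mathbb E''\xi_{n+1}$ by (8). By exchangeability,
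$$\mathbb E''\xi_{n+1}\le\mathbb E\max_{h\in\pm\mathcal H}\frac1{n+1}\sum_{i\le n+1}h(x_i)\{y_i-g_*(x_i)\}.$$
The summands are centered, so Hoeffding's maximal inequality finishes the proof. ∎

*Proof of Theorem 2.* Uniformly for $u$ in compact sets, as $\theta\to\theta_*$,
$$\mathbb E\,g(au+bV)-g(su)=(a-s)\,u g'(su)+\tfrac12b^2g''(su)+O\big((a-s)^2+b^3\big).$$
The functions $ug'(su)$ and $g''(su)$ are linearly independent. Otherwise $g'(\eta)$ would be proportional to $e^{c\eta^2}$ for some $c$, and the bounded link $g$ would be probit.

Hence there are two boxes with $\max_K|G_K(\theta)|\ge C^{-1}(|a-s|+b^2)$ near $\theta_*$. By (4) and compactness, adding finitely many boxes gives
$$\max_K|G_K(\theta)|\ge C^{-1}\min\{1,|\theta-\theta_*|^2\}\qquad\text{on }\bar{\mathbb H}.$$
Apply Lemma 3 to the indicators of these boxes. ∎

*Proof of Theorem 5.* Put $w_n^*=\Sigma^{1/2}\beta^*$, and choose integers $k_n\to\infty$ with $k_n\log(pk_n)=o(n)$. Let $\mathcal H_n$ consist of the real and imaginary parts of $\exp\{i(t+t_0w_n^*)^\top Z\}$. Here $t$ has at most $k_n$ nonzero entries, and these entries and $t_0$ lie in $k_n^{-1}\mathbb Z\cap[-k_n,k_n]$. Then $\log|\mathcal H_n|=o(n)$.

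By Lemma 3, it suffices to prove a deterministic statement: if $w_n=\Sigma^{1/2}\beta_n$ and $\max_{\mathcal H_n}|G_h(\beta_n)|\to0$ along a subsequence, then $\|w_n-w_n^*\|_2\to0$ along a further subsequence.

Write $w_n=\rho_ne_n$ with $\|e_n\|_2=1$. Order the coordinates so that $e_{n,j}^2+w_{n,j}^{*2}$ is nonincreasing, and pad with zeros. Pass to a subsequence along which $\rho_n\to\rho\in[0,\infty]$, the product $e_n^\top w_n^*$ converges, and $e_n$ and $w_n^*$ converge coordinatewise to $e,w^*\in\ell_2$.

The $j$th coordinates are $O(j^{-1/2})$ uniformly in $n$. So Lindeberg's theorem gives, jointly with the sequence $Z$,
$$(e_n^\top Z,\ w_n^{*\top}Z)\Longrightarrow(e^\top Z+N,\ w^{*\top}Z+N^*).$$
Here $(N,N^*)$ is centered Gaussian and independent of $Z$, and the covariance matrices converge too. Write $N=c_0N^*+bV$ with $b\ge0$, and put $\xi=e^\top Z+c_0N^*$ and $\xi^*=w^{*\top}Z+N^*$.

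The variable $\xi+bV$ has variance one and no atoms. By the choice of $\mathcal H_n$ and uniqueness of Fourier transforms,
$$\mathbb E\big[g(\rho(\xi+bV))\mid Z,N^*\big]=g(\xi^*).$$
The left side is a function of $\xi$. The pair $(\xi,\xi^*)$ is linear in independent variables with positive densities, and $\xi^*$ has variance $s^2>0$. So either the pair has a positive density on $\mathbb R^2$, or $\xi=c\xi^*$ for some $c$.

The first alternative would make $g$ constant. Therefore $\mathbb E\,g(\rho(c\eta+bV))=g(\eta)$ for almost every $\eta$. Lemma 1 gives $\rho<\infty$, $\rho c=1$ and $b=0$. The limit of $(w_n-w_n^*)^\top Z$ is thus zero, and so is its variance $\lim\|w_n-w_n^*\|_2^2$. ∎

## Appendix C. Proof of Theorem 3

Work in the eigenbasis of $\Sigma$. Write $x_i=\Sigma^{1/2}z_i$, let $\mathbf X$ be the $n\times p$ design matrix, and put $\tau=\tau_n$. Define
$$\alpha(\beta)=\frac{\Sigma^{1/2}\beta}{(1+\|\beta\|_\Sigma^2)^{1/2}},\qquad\alpha^*=\alpha(\beta^*).$$
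In probit regression with parameter $\beta$, Gaussian integration by parts gives $\mathbb E[(2Y-1)Z]=\kappa\,\alpha(\beta)$, where $\kappa=\sqrt{2/\pi}$.

Under (F), a diagonal argument gives integers $1\le k=o(n)$ with
$$n\lambda_{k+1}=o(\tau),\qquad\sum_{j>k}\lambda_j=\tau-1+o(\tau). \tag{9}$$
The subscripts $H$ and $T$ denote the first $k$ coordinates and the remaining ones.

### C.1. A change of measure

Let $\mathbb P$ be the joint law of the true data and a posterior draw $\beta$. Let $\mathbb M$ be the law under which $\beta\sim\Pi$ and the data are generated from $\beta$. Then $d\mathbb P/d\mathbb M=1/\Gamma_n$, where $\Gamma_n$ is the marginal likelihood divided by the true likelihood.

Put $D_n=\mathbb E[-\log\Gamma_n\mid\mathbf X]$, a conditional Kullback–Leibler divergence. Markov's inequality applied to $\Gamma_n-\log\Gamma_n\ge0$ gives, for every event $E$ and every $\gamma>0$,
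$$\mathbb P(E)\le\mathbb E\min\Big\{1,\frac{D_n+1}{\gamma n}\Big\}+e^{\gamma n}\,\mathbb M(E). \tag{10}$$
This is the standard argument behind Schwartz's theorem [9, 14]. In particular, if $D_n=o_P(n)$, then events of exponentially small $\mathbb M$-probability have vanishing $\mathbb P$-probability.

We need two estimates.

- In probit regression, $D_n=O_P(n)$, and $D_n=o_P(n)$ under (F).
- In any of our models, if $\tau\to1$, the same two statements hold.

*Probit regression.* Put $S=I+\mathbf X\mathbf X^\top$. The true labels are the signs of a $N(\sqrt\tau\mathbf X\beta^*,\tau I)$ vector, and under $\mathbb M$ they are the signs of a $N(0,S)$ vector. Let $s_i$ be the eigenvalues of $S/\tau$. By data processing and $\mathbf X^\top S^{-1}\mathbf X\preceq I$,
$$2D_n\le\sum_{i\le n}\big(s_i^{-1}-1+\log s_i\big)+\tau\|\beta^*\|_2^2. \tag{11}$$
By Assumption 4, the last term is $o(n)$ and $\sum_is_i=O_P(n)$.

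We use the following consequence of Gordon's inequalities [11] and Gaussian concentration. If $\mathbf G$ has $n$ independent $N(0,A)$ rows, then
$$\sup_{\|u\|_2=1}\big|\,\|\mathbf G^\top u\|_2-\sqrt{\operatorname{tr}A}\,\big|\le\|A\|_{\rm op}^{1/2}\{\sqrt n+O_P(1)\}. \tag{12}$$
Apply this to the matrix $A\preceq\Sigma$ with eigenvalues $\min(\lambda_j,\lambda_n)$. Since $n\lambda_n=O(\tau)$, the smallest singular value of $\mathbf X$ is at least
$$\sqrt{n\lambda_n+\tau-1}-\sqrt{n\lambda_n}-o_P(\sqrt\tau).$$
This is of order $\sqrt\tau$ when $\tau\ge2$. When $\tau<2$ we use $S\succeq I$. Thus $\max_is_i^{-1}=O_P(1)$, and (11) gives $D_n=O_P(n)$.

Under (F), equations (9) and (12) show that $I+\mathbf X_T\mathbf X_T^\top=\tau\{I+o_P(1)\}$ in operator norm. The matrix $S$ exceeds this by a positive semidefinite matrix of rank at most $k$. So all but $k$ of the $s_i$ are uniformly $1+o_P(1)$, and the others are at least $1-o_P(1)$. By concavity, the latter contribute at most $o_P(k)+k\log\{O_P(n)/k\}=o_P(n)$ to (11).

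*The case $\tau\to1$.* Here $\operatorname{tr}\Sigma$ is bounded. For $B\subset\{\|\beta\|_\Sigma\le r\}$, Jensen's inequality and Assumption 4 give
$$\mathbb ED_n\le-\log\Pi(B)+C_r\,n\sup_{\beta\in B}\|\beta-\beta^*\|_\Sigma.$$
Taking $B=\{\|\beta\|_\Sigma^2\le2\operatorname{tr}\Sigma\}$ gives $\mathbb ED_n=O(n)$.

Under (F), take $B=\{\|\beta-\beta^*\|_\Sigma\le\delta\}$. Then $\Pi(B)\ge e^{-\|\beta^*\|_2^2/2}\,\Pi(\|\beta\|_\Sigma\le\delta)$. By (9), $\|\beta_T\|_\Sigma\to0$ under the prior. Moreover, the event $\max_{j\le k}\beta_j^2\le\delta^2/(2\operatorname{tr}\Sigma)$ has prior probability at least $e^{-C_\delta k}$. So $\Pi(B)\ge e^{-o(n)}$ for every $\delta$, and $\mathbb ED_n=o(n)$.

### C.2. Sufficiency

*Part (a).* Assume (F), and let $P$ be the projection onto the span of $x_{1,T},\dots,x_{n,T}$. For fixed $\epsilon>0$, each of the following fails with exponentially small $\mathbb M$-probability:

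1. $|1+\|\beta_T\|_\Sigma^2-\tau|\le\epsilon\tau$, by Gaussian concentration and (9).
2. $\|P\beta_T\|_2^2\le4n$, by a $\chi^2$ tail bound.
3. $\|n^{-1}\sum_i(2y_i-1)z_{i,H}-\kappa\alpha_H(\beta)\|_2\le\epsilon$, by sub-Gaussian concentration and a net of size $5^k$.
4. $n^{-1}\sum_i|y_i-\Phi(x_i^\top\beta)|$ is within $\epsilon$ of $\pi^{-1}\arccos\{1-(1+\|\beta\|_\Sigma^2)^{-1}\}$, by Hoeffding's inequality.

In item 4, the mean is the probability that two conditionally independent probit labels disagree.

By (10), all four statements hold with $\mathbb P$-probability tending to one. Item 3 also holds under $\mathbb P$ with $\beta^*$ in place of $\beta$. Hence $\alpha_H(\beta)-\alpha_H^*\to0$ in probability. Also, $\|\beta_T^*\|_\Sigma^2\le\lambda_{k+1}\|\beta^*\|_2^2\to0$. Using item 1 and the identity
$$1-\|\alpha_H(\beta)\|_2^2=\frac{1+\|\beta_T\|_\Sigma^2}{1+\|\beta\|_\Sigma^2},$$
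we obtain, in probability,
$$(1+\|\beta\|_\Sigma^2)/\tau\to1+s^2,\qquad\|\beta_H/\sqrt\tau-\beta^*\|_\Sigma\to0. \tag{13}$$

The likelihood does not involve $(I-P)\beta_T$, so this component keeps its prior law. Integrating it out gives
$$\hat g_n(X)=\int\Phi\Big(\frac{X_H^\top\beta_H+X_T^\top P\beta_T}{\{1+\|(I-P)X_T\|_2^2\}^{1/2}}\Big)\,d\Pi_n .$$
By item 2, the conditional second moment of $X_T^\top P\beta_T$ is at most $4n\lambda_{k+1}=o(\tau)$. Similarly, $\mathbb E\|PX_T\|_2^2\le n\lambda_{k+1}=o(\tau)$ and $\operatorname{Var}\|X_T\|_2^2=o(\tau^2)$. So the denominator is $\sqrt\tau\{1+o_P(1)\}$.

By (13), the argument of $\Phi$ is $X^\top\beta^*+o_P(1)$, which proves $\mathrm{Err}_n\to0$. Finally, $|y_i-\hat g_n(x_i)|=\int|y_i-\Phi(x_i^\top\beta)|\,d\Pi_n$. So item 4 and (13) give (2).

*Part (b).* Assume (F) and $\tau\to1$. Every $\theta\ne\theta_*$ in $\bar{\mathbb H}$ has a test with $\Psi_\varphi(\theta)\ne\Psi_\varphi(\theta_*)$. On the domain of the $G_K$, this follows from (4) and (5). If $g$ is unbounded and $\theta$ is at infinity, it holds because $\mathbb E\int L(y\mid\eta_\theta)\,d\nu\le1/2$.

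By compactness, finitely many tests separate $\theta_*$ from $\{|\theta-\theta_*|\ge\epsilon\}$ with a positive margin. Under $\mathbb M$, their sample means concentrate exponentially around $\Psi_\varphi(\theta)$. By (10), they are close to $\Psi_\varphi(\theta)$ under $\mathbb P$ too. But under $\mathbb P$ they converge to $\Psi_\varphi(\theta_*)$. Hence the posterior contracts.

### C.3. Necessity

**Lemma 4.** *Consider probit regression under Assumption 1, with an arbitrary prior. If $\mathrm{Err}_n\to0$, then $\|J\{\alpha(\beta)-\alpha^*\}\|_2\to0$ in $\mathbb P$-probability, for every sequence of deterministic orthogonal projections $J$ of rank $O(n)$.*

*Proof.* The predictor $\hat g_{n-1}$ is the average of $\hat g_n$ when $y_n$ is drawn from the predictive law. Therefore, for every $t>0$,
$$\mathrm{Err}_{n-1}\le t\,\mathrm{Err}_n+\mathbb P\{\Phi(-s|V|)<1/t\},$$
and so $\mathrm{Err}_{n-1}\to0$ with the same prior.

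Let $\bar\alpha_m=\int\alpha\,d\Pi_m$. Since $\kappa(\bar\alpha_m-\alpha^*)=2\,\mathbb E_X[Z\{\hat g_m(X)-g_*(X)\}]$, Bessel's inequality gives $\mathbb E\|\bar\alpha_m-\alpha^*\|_2^2\to0$ for $m=n-1$ and $m=n$.

Use the laws of Appendix B with $m=n-1$, so that $\mathbb P''=\mathbb P$. Put $\xi=(2y_n-1)\,z_n^\top J\{\alpha(\beta)-\alpha^*\}$. Then
$$\mathbb E'\xi=\kappa\,\mathbb E'\big[\alpha^\top J(\alpha-\alpha^*)\big]=\kappa\,\mathbb E'\|J(\alpha-\alpha^*)\|_2^2+o(1).$$
By exchangeability,
$$\mathbb E''\xi=\mathbb E\Big\langle\frac1n\sum_i(2y_i-1)Jz_i,\ \bar\alpha_n-\alpha^*\Big\rangle\to0,$$
because the first vector has second moment at most $1+\operatorname{rank}(J)/n$.

Next, $\mathbb E'\xi^2\le4$. Exchangeability also gives $\mathbb E''\xi^2\le4n^{-1}\mathbb E\|(Jz_1,\dots,Jz_n)\|_{\rm op}^2=O(1)$. By (8) and the Cauchy–Schwarz inequality, $|\mathbb E'\xi-\mathbb E''\xi|\le C\sqrt{\mathrm{Err}_{n-1}}\to0$. So $J(\alpha-\alpha^*)\to0$ under $\mathbb P'$, and by (8) also under $\mathbb P$. ∎

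*Necessity of $\tau\to1$ in (b).* Under the posterior, the component of $\beta$ in the null space of $\mathbf X$ is standard Gaussian and independent of the other component. By Anderson's inequality and eigenvalue interlacing, $\|\beta-\beta^*\|_\Sigma^2$ stochastically dominates $\sum_{j>n}\lambda_j\zeta_j^2$, with $\zeta_j$ independent standard normal. By the Paley–Zygmund inequality, this sum is at least $(\tau-1)/2$ with probability at least $1/12$. Hence $\mathrm{Spr}_n\ge\min(1,\tau-1)/24$.

*Necessity of (F) in (a) and (b).* Let $J$ project onto the first $n$ coordinates, and put
$$E_\delta=\{\|J(\alpha(\beta)-\alpha^*)\|_2\le\delta\}.$$
Then $\mathbb P(E_\delta)\to1$ for every $\delta>0$. This follows from Lemma 4 in (a), and from contraction in (b). In both cases $D_n=O_P(n)$.

Suppose that (F) fails. Then there is $\epsilon\in(0,1)$ such that, along a subsequence, $\lambda_m\ge\epsilon\tau/n$ with $m=\lceil\epsilon n\rceil$. Fix $\gamma$ so large that the first term in (10) is eventually below $1/2$.

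Put $Q=\sum_{j>n}\lambda_j\beta_j^2$. We have $\|\alpha^*\|_2=s/\sqrt{1+s^2}<1$ and
$$1-\|J\alpha(\beta)\|_2^2=\frac{1+Q}{1+\|\beta\|_\Sigma^2}.$$
So, for small $\delta$, the event $E_\delta$ implies $1+\|\beta\|_\Sigma^2\le C(1+Q)$. By Gaussian concentration, $\sqrt Q\le\sqrt\tau+2\sqrt{\gamma n\lambda_m}$ outside a set of prior probability $e^{-2\gamma n}$.

Outside that set, $E_\delta$ implies $1+\|\beta\|_\Sigma^2\le C'n\lambda_m$, with $C'$ independent of $\delta$. Then $(\sqrt{\lambda_j}\beta_j)_{j\le m}$ lies within $\delta\sqrt{C'n\lambda_m}$ of a fixed line through the origin. Consequently $(\beta_j)_{j\le m}$ lies within $\delta\sqrt{C'n}$ of another such line. This has prior probability $\mathbb P(\chi^2_{m-1}\le C'\delta^2n)$, which is at most $e^{-2\gamma n}$ for small $\delta$ and large $n$.

Thus $\mathbb M(E_\delta)\le2e^{-2\gamma n}$. Now (10) gives $\mathbb P(E_\delta)\le1/2+o(1)$ along the subsequence, a contradiction.

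The last two assertions in (b) follow from Theorem 1 and from the fact that, for bounded continuous $g$, contraction implies $\mathrm{Err}_n\to0$. ∎
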